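# Noise-induced collective chaos and unbounded attractor dimension in excitable rotators coupled with a phase lag near π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear Fokker-Planck equation of identical excitable active rotators with independent Gaussian noise and global sinusoidal coupling with a phase lag. For almost every choice of excitable rotator and of coupling strength above an explicit threshold, we prove two results. First, the Hausdorff dimension of the global attractor tends to infinity as the noise intensity tends to zero and the lag tends to $\pi/2$. This contrasts with Cauchy noise, for which the long-time dynamics are planar. Second, on a fixed interval of lags around $\pi/2$, every sufficiently weak noise produces a chaotic invariant set with infinitely many collective rhythms. Its topological entropy and its distance from the Ott-Antonsen manifold are bounded below independently of the noise. Both results follow from a general criterion concerning homoclinic loops of the Ott-Antonsen equation. We do not claim that the chaotic sets are attracting.

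## I. Introduction

Noise and coupling can make a population oscillate even when each of its elements would rest in isolation. The standard example is the active rotator model [1,2], whose collective oscillations have been established rigorously in a perturbative regime [3]. Kawamura, Nakao, and Kuramoto [4] treated these oscillations as limit cycles of an infinite-dimensional system and developed a phase reduction for them. The behavior they found nevertheless resembled that of a planar oscillator, with a closed curve in the plane of the order parameter and the two familiar types of phase response. It is natural to ask whether such a population ever uses more than a few of its degrees of freedom.

Several results suggest that it does not. Without noise, sinusoidally coupled identical elements move by Möbius transformations [5,6], and the Poisson kernels form an invariant surface, the Ott-Antonsen manifold [7]. With Cauchy noise this surface is invariant and attracting [8,9]. With Gaussian noise, the global attractor of the Kuramoto model of identical oscillators is at most a two-dimensional disk [10]. For more general models, perturbation theories describe states at a distance from the Ott-Antonsen manifold of the order of the noise intensity [11,12], and weak noise has been expected generically to stabilize a neighborhood of that manifold [12].

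In this study, we show that this low-dimensional picture can fail without bound. We consider one group of identical excitable rotators with Sakaguchi-Kuramoto coupling [13], so that only first harmonics occur. For generic parameters with the coupling above an explicit threshold, we prove that the dimension of the global attractor diverges as the noise vanishes and the phase lag approaches $\pi/2$. On a fixed interval of lags, we also obtain chaotic collective pulsing whose entropy does not vanish with the noise.

The mechanism is a resonance. The second harmonic of the density, measured in a Möbius frame, splits a homoclinic loop of the Ott-Antonsen equation and fixes the phase at which collective pulses can occur. Each pulse then allows the noise to pump this harmonic with the same phase. Pumping and damping are both proportional to the noise intensity, so their balance is independent of it. The higher harmonics relax slowly and record the history of the pulses.

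Chaos off the Ott-Antonsen manifold has been observed numerically in noiseless arrays [5,6], where the deviation from the manifold is a conserved quantity set by the initial condition. Here the noise must sustain it. It is also known that circular cumulant series admit no exact truncation beyond the Ott-Antonsen ansatz [14], but this gives no lower bound on the dimension of the dynamics. Growth of the dimension of collective chaos with decreasing noise has been suggested numerically for maps and amplitude oscillators [15]. Our proofs use Möbius variables as in Refs. [6,11] and the homoclinic methods of Melnikov, Shilnikov, and Lin [16–18]. The idea that weakly contracting variables store a symbolic history goes back to the fat baker's transformation [19].

Section II states the results. In Sec. III we construct the chaotic solutions, and in Sec. IV we estimate the dimension. Section V verifies our hypotheses for active rotators, and Sec. VI contains concluding remarks. The appendices supply a linear estimate (App. A), a packing argument (App. B), and a strong-coupling calculation (App. C).

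## II. Formulation and main results

In this section, we introduce the model and state the main theorem. We then pass to a moving frame and formulate the general criterion behind it.

### A. Model and main theorem

Consider the Langevin equations

$$
d\phi_j=\Big\{\omega-r\sin\phi_j-\frac KN\sum_{l=1}^N\big[\sin(\phi_j-\phi_l+\alpha)-\sin\alpha\big]\Big\}dt+\sqrt{2D}\,dW_j ,\tag{1}
$$

with independent Wiener processes $W_j$. The coupling vanishes between elements in the same state, and an isolated element is excitable when $|\omega|<r$. The continuum limit belongs to the class

$$
\partial_tf=-\partial_\phi\Big[\big\{g(\mathbf z)+\operatorname{Im}\big(h(\mathbf z)e^{-i\phi}\big)\big\}f\Big]+D\,\partial_\phi^2f,\qquad z_n=\int_0^{2\pi}e^{in\phi}f\,d\phi .\tag{2}
$$

Here $g$ (real) and $h$ (complex) are smooth functions of finitely many moments $\mathbf z=(z_1,\dots,z_I)$. For Eq. (1),

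$$
g=\omega+K\sin\alpha,\qquad h=r+Ke^{-i\alpha}z_1 .\tag{3}
$$

For $D>0$, Eq. (2) defines a weakly continuous, instantly smoothing semiflow on probability measures. Its global attractor $\mathcal A$ consists of the states lying on solutions defined for all $t\in\mathbb R$. It is compact in $L^2$, and dimension and entropy refer to this metric.

Let $\mathcal R$ be the connected open set of parameters $(\omega,r,K)$ with

$$
|\omega|<r,\qquad K>\min_{0<y<1}\frac{r(1+y^2)-2\omega y}{y(1-y^2)} .\tag{4}
$$

**Theorem 1.** *There is an open subset of $\mathcal R$ of full measure at each point of which Eqs. (2) and (3) have the following properties.*

*(a) There are $c_0,\eta,D_0>0$ such that, for $|\alpha-\pi/2|<\eta$ and $0<D<D_0$, the attractor contains a compact invariant set with topological entropy at least $c_0$ and infinitely many periodic orbits. On this set, $|z_2-z_1^2|\ge c_0$.*

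*(b) $\dim_H\mathcal A\to\infty$ as $(\alpha,D)\to(\pi/2,0^+)$.*

Poisson kernels satisfy $z_2=z_1^2$, so the sets in (a) stay away from the Ott-Antonsen manifold as $D\to0$. By (b), no fixed number of collective variables parametrizes the attractor in a locally Lipschitz way for all weak noises and all lags near $\pi/2$.

### B. Möbius frame

For $|a|<1$, put

$$
s=1-|a|^2,\qquad A=a/s,\qquad B=(1+|a|^2)/s .
$$

Given a solution $f$ of Eq. (2), let $a(t)$ solve

$$
\dot a=iga+\tfrac12\big(h-\bar ha^2\big)-DBa ,\tag{5}
$$

and define the *shape* $m=(m_n)_{n\ge0}$ by

$$
w=\frac{e^{i\phi}-a}{1-\bar ae^{i\phi}},\qquad m_n=\int_0^{2\pi}w^nf\,d\phi .
$$

The pair $(a,m)$ determines $f$. Expanding $e^{i\phi}=a+sw/(1+\bar aw)$ gives $z_l=a^l+\sum_{n\ge1}c_{l,n}(a)m_n$. The coefficients and their derivatives decay exponentially in $n$, locally uniformly in $a$. In particular,

$$
z_1=a+s\,(m_1-\bar am_2+\cdots).\tag{6}
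$$

When $D=0$ and $m_n=0$ for all $n\geq 1$, Eq. (5) is the *Ott-Antonsen equation*.

The terms of Eq. (5) without $D$ make $w$ rotate rigidly at the rate $\nu=g+\operatorname{Im}(h\bar a)$. The last term adds $DB(A-\bar Aw^2)$ to $\dot w$. Since $\partial_\phi w=i(A+Bw+\bar Aw^2)$, we obtain $\dot m_n=in\nu m_n+D(\hat Lm)_n$, where

$$
(\hat Lm)_n=(\hat R^2m)_n+nB(Am_{n-1}-\bar Am_{n+1}),\qquad
(\hat Rm)_n=in(Am_{n-1}+Bm_n+\bar Am_{n+1}).
$$

Explicitly,

$$
\begin{aligned}
(\hat Lm)_n=-n\big[&(n-1)(A^2m_{n-2}+2ABm_{n-1})+n(B^2+2|A|^2)m_n\\
&+(n+1)(2\bar ABm_{n+1}+\bar A^2m_{n+2})\big].
\end{aligned}\tag{7}
$$

Thus the constant $m_0=1$ drives only the second harmonic.

We use the Hilbert norm $\|m\|^2=\sum_{n\ge1}|m_n|^2/n$ (compare the $SU(1,1)$ description in Ref. [20]). On sequences with zeroth entry zero, both $\hat R$ and $\hat L-\hat R^2$ are skew-symmetric, and $|\langle\hat Rm,m\rangle|\ge(B-2|A|)\sum|m_n|^2$. Hence, for $n\geq 1$,

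$$
\operatorname{Re}\langle\hat Lm,m\rangle=-\|\hat Rm\|^2\le-(B-2|A|)^2n^2\|m\|^2
\quad\text{if }m_l=0\text{ for all }l<n.\tag{8}
$$

Note that $B-2|A|>0$.

Where $\nu>0$, we use the time $\tau$ given by $d\tau=\nu\,dt$, and put $\mu_n=e^{-in\tau}m_n$. With a prime denoting $d/d\tau$, the system becomes

$$
a'=F(a,m),\qquad \mu_n'=D\sum_{|l|\le2}L_{n,l}(a,m)\,e^{il\tau}\mu_{n+l}.\tag{9}
$$

The $L_{n,l}$ are the coefficients of Eq. (7) divided by $\nu$. In particular,

$$
L_{n,-2}=-n(n-1)S,\qquad S=A^2/\nu,\qquad L_{n,0}=-n^2(B^2+2|A|^2)/\nu .
$$

### C. General criterion

Fix a reference pair $(g,h)$, and let $F_0$ be its function $F$ at $D=0$. We write $m=0$ when $m_n=0$ for all $n\ge1$. Our first assumption is the following.

**(H1)** The Ott-Antonsen equation has a hyperbolic saddle $a_*$ with $|a_*|<1$ and a homoclinic orbit $a_0(\tau)$, and $\nu>0$ on the closure of this orbit.

Define the real-linear maps $\hat J(a)=\partial_aF_0(a,0)$ and $G(a)=\partial_{m_2}F_0(a,0)$. Let $\psi$ be a nonzero bounded solution of $\psi'=-\hat J(a_0)^{\mathrm T}\psi$. It decays exponentially as $\tau\to\pm\infty$. With $S_*=S(a_*,0)$, define the Melnikov function and the pumping coefficient by

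$$
M(\zeta)=\int_{\mathbb R}\psi\cdot G(a_0)[\zeta e^{2i\tau}]\,d\tau,\qquad
k=-2\int_{\mathbb R}\big(S(a_0,0)-S_*\big)e^{-2i\tau}d\tau .\tag{10}
$$

Let $d$ be the value of $(B^2+2|A|^2)/\nu$ at $(a_*,0)$.

Finally, let $\hat a$ be the unique $\pi$-periodic solution of $\hat a'=\hat J(a_*)\hat a+G(a_*)[\zeta e^{2i\tau}]$. Define $\beta$ by

$$
\beta\zeta=-\frac2\pi\int_0^\pi\big(\partial_aS[\hat a]+\partial_{m_2}S[\zeta e^{2i\tau}]\big)e^{-2i\tau}d\tau ,\tag{11}
$$

with the derivatives taken at $(a_*,0)$. Linearity and time translation show that $\beta$ is independent of $\zeta$. The remaining assumptions are:

**(H2)** $M(ik)\ne0$ and $\operatorname{Re}\beta<4d$.

**(H3)** $M(k)=0$ and $\beta$ is real.

**Theorem 2.** *(a) Under (H1) and (H2), there are $c_0,\eta,D_0>0$ such that Eq. (2) has an invariant set as in Theorem 1(a), for every $0<D<D_0$ and every smooth pair within $\eta$ of $(g,h)$ in the $C^2$ norm on the closed unit polydisk.*

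*(b) If (H3) also holds, then for every $n$ there are $\eta_n,D_n>0$ such that $\dim_H\mathcal A\ge n$, for every $0<D<D_n$ and every smooth pair within $\eta_n$ of $(g,h)$.*

Throughout the proof, $\epsilon$ is a small parameter, the actual pair is within $\epsilon^2$ of the reference pair, and $D$ is chosen small after $\epsilon$. A term $o(1)$ can be made arbitrarily small by this order of choices, uniformly over the solutions considered. Generic positive constants $c,C$ are independent of $\epsilon$ and $D$. Further dependence is shown as in $C_n$ or $C_\epsilon$.

## III. Construction of chaotic collective pulses

In this section, we prove Theorem 2(a). We construct solutions that repeatedly follow the loop, with freely chosen waiting times of order $1/\epsilon$ and a second harmonic of order $\epsilon$.

### A. Passage near the saddle

By (H2), the kernel of $M$ is a line that does not contain $ik$. It is therefore spanned by a unit $\zeta_*$ with $k_0=\operatorname{Re}(k\bar\zeta_*)>0$, and

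$$
M(\zeta_*e^{i\theta})=M(i\zeta_*)\sin\theta,\qquad M(i\zeta_*)\neq0 .
$$

Shifting the time origin of $a_0$ and $\psi$ multiplies $k$ and $\zeta_*$ by a common phase factor. It changes neither $k_0$, nor $M(i\zeta_*)$, nor the hypotheses.

Put $d_1=4d-\operatorname{Re}\beta$, $c_-=k_0/(4d_1)$, and $c_+=2k_0/d_1$. Let $m^\perp$ be $m$ with its entries $0$ and $2$ replaced by zero. If $a$ is near the loop and

$$
|m_2|\le2c_+\epsilon,\qquad\|m^\perp\|\le2\epsilon^{3/2},\tag{12}
$$

then

$$
F(a,m)=F_0(a,0)+G(a)[m_2]+O(\epsilon^{3/2}).\tag{13}
$$

Choose smooth coordinates $(x,y)$ near $a_*$ that straighten its invariant manifolds, with the loop leaving along $x>0$ and returning along $y>0$. Then $x'=\lambda_1x$ and $y'=-\lambda_2y$, with $\lambda_{1,2}(x,y)\ge\lambda>0$, up to remainders bounded by $\lambda C_0\epsilon/2$. This fixes a constant $C_0$.

For small $\delta$, the loop meets the box $|x|,|y|\le\delta$ only in these two half-axes. Choose the time origin so that $a_0(0)=(\delta,0)$, and let $a_0(\tau_\delta)=(0,\delta)$. We will fix a small $\theta_0>0$ in Sec. III B, independently of $\delta$.

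Let $\mathcal N$ consist of the states $(a,m)$ for which $m$ is the moment sequence of a probability measure and

$$
\begin{gathered}
x=\delta,\qquad|y|\le C_0\epsilon,\qquad \|m^\perp\|\le\epsilon^{3/2},\\
m_2=|m_2|\zeta_*e^{i\theta},\qquad|\theta|\le\theta_0,\qquad c_-\epsilon\le|m_2|\le c_+\epsilon .
\end{gathered}\tag{14}
$$

In the weak topology of measures, $\mathcal N$ is compact and metrizable.

Since $|\mu_n|\le1$, Eqs. (8) and (9) give $|\mu_n'|\le C_nD$ and $(\|\mu^\perp\|^2)'\le CD$. Thus a solution starting in $\mathcal N$ satisfies (12) for $0\le\tau\le3/\epsilon$, as long as $a$ stays near the loop. It follows the loop and enters the box at time $\tau_\delta+O(\epsilon)$. If it next leaves through $x=\delta$ before time $3/\epsilon$, let $T$ be the exit time. Otherwise put $T=3/\epsilon$.

**Lemma 1.** *For sufficiently small $\delta$, the function $T$ is continuous on $\mathcal N$. It is $O(\log(1/\epsilon))$ on one of the faces $\theta=\pm\theta_0$ and equals $3/\epsilon$ on the other. If $1/(2\epsilon)\le T<3/\epsilon$, then $|y(T)|\le C_0\epsilon$ and*

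$$
|a(\tau)-a_*|\le C\big(\epsilon+e^{-c\tau}+e^{-c(T-\tau)}\big),\qquad0\le\tau\le T.\tag{15}
$$

*Proof.* In the box, $|x|'\ge\lambda|x|/2$ when $|x|\ge C_0\epsilon$, and $|y|'\le-\lambda|y|/2$ when $|y|\ge C_0\epsilon$. Exits therefore occur only through $x=\pm\delta$, and they are transversal. This gives continuity. Integrating the inequality for $y$ forward from the entry, and that for $x$ backward from the exit, gives the last assertion.

On $[0,\tau_\delta]$ we have $a-a_0=O_\delta(\epsilon)$, so Eq. (13) gives

$$
\big(\psi\cdot(a-a_0)\big)'=\psi\cdot G(a_0)[m_2(0)e^{2i\tau}]+O_\delta(\epsilon^{3/2}).
$$

The covector $\psi(\tau_\delta)$ annihilates the $y$-axis, so it equals $\gamma_\delta\,dx$ with $\gamma_\delta\ne0$. As $\delta\to0$, the quantities $\gamma_\delta$, $|\psi(0)|$, and $\int_{\mathbb R\setminus[0,\tau_\delta]}|\psi|$ tend to zero. The entry coordinate therefore satisfies

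$$
\gamma_\delta x_{\rm in}=|m_2(0)|\big(M(i\zeta_*)\sin\theta+e_\delta\big)+O_\delta(\epsilon^{3/2}),
$$

where $e_\delta\to0$ uniformly as $\delta\to0$.

Fix $\delta$ small. Then $x_{\rm in}>C_0\epsilon$ on one face and $x_{\rm in}<-C_0\epsilon$ on the other. In the first case the solution exits through $x=\delta$ in logarithmic time. In the second case it exits through $x=-\delta$. ∎

### B. Change of the shape in one cycle

Call an integer $\kappa$ *admissible* if $1/\epsilon\le\pi\kappa\le2/\epsilon$. Define a continuous function on $\mathcal N$ and a closed subset by

$$
\theta^\kappa=\theta+2T+\arg\frac{\mu_2(T)}{\mu_2(0)}-2\pi\kappa,\qquad
\mathcal N_\kappa=\{|\theta^\kappa|\le\theta_0\}.\tag{16}
$$

The argument of the ratio is $O(D/\epsilon^2)$. On $\mathcal N_\kappa$, the number $\theta^\kappa$ is the new value of $\theta$ at time $T$.

**Lemma 2.** *For a solution starting in $\mathcal N_\kappa$,*

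$$
\mu_n(T)-\mu_n=D\Big[-dn^2T\mu_n+\frac{n(n-1)}2\,\Pi\,\mu_{n-2}+O_n\Big(\sum_{l=\max(1,n-1)}^{n+2}|\mu_l|\Big)\Big]+O_n\Big(\frac{D^2}{\epsilon^2}\Big),\tag{17}
$$

*where $\mu_l=\mu_l(0)$ and*

$$
\Pi=k+\beta T\mu_2+O(|\theta|+|\theta^\kappa|)+o(1).\tag{18}
$$

*For sufficiently small $\theta_0$, the state at time $T$ belongs to $\mathcal N$.*

*Proof.* By (12) and (15), $L_{n,l}$ differs from its reference value at the saddle by a function whose $L^1(0,T)$ norm is $O_n(1)$. Hence

$$
\int_0^TL_{n,0}\,d\tau=-dn^2T+O_n(1),\qquad\int_0^TL_{n,l}e^{il\tau}d\tau=O_n(1)\quad(l\ne0).\tag{19}
$$

Freezing the slow variables in Eq. (9) gives Eq. (17) with $\Pi=-2\int_0^TSe^{-2i\tau}d\tau$.

To evaluate $\Pi$, note first that $|e^{-2iT}-1|\le|\theta|+|\theta^\kappa|+o(1)$. The constant $S_*$ thus contributes only an error allowed in (18). We split the integral of $S-S_*$ into two end intervals of length $\epsilon^{-1/2}$ and a middle interval.

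As $\epsilon\to0$, both $a(\tau)$ and $a(T+\tau)$ converge locally uniformly to $a_0(\tau)$. By (15), the end intervals contribute $k_++e^{-2iT}k_-+o(1)$, where $k_\pm$ are the parts of the integral defining $k$ over $\pm\tau>0$.

On the middle interval, $a-a_*=O(\epsilon)$. It solves the linear equation preceding Eq. (11), with $\zeta=\mu_2$, up to a forcing $O(\epsilon^{3/2})$. By hyperbolicity, it equals $\hat a+O(\epsilon^{3/2})$ plus exponentially decaying boundary layers of size $O(\epsilon)$. This interval contributes $\beta T\mu_2+O(\epsilon^{1/2})$. We obtain (18), and the constant in its $O$-term is independent of $\delta$.

For $n=2$, it follows that

$$
|\mu_2(T)|=(1-Dd_1T)|\mu_2|+D\big(k_0+O(\theta_0)+o(1)\big).
$$

Fix $\theta_0$ so small that the error in the last parentheses is less than $k_0/4$. Since $\epsilon T\in[1-o(1),2+o(1)]$, the interval $[c_-\epsilon,c_+\epsilon]$ is preserved.

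Finally, Eqs. (7) and (8) give

$$
(\|\mu^\perp\|^2)'\le-cD\|\mu^\perp\|^2+2D\sum_{n=1,3,4}\frac1n\operatorname{Re}\big(L_{n,2-n}e^{i(2-n)\tau}\mu_2\bar\mu_n\big).
$$

Freezing the slow variables in the sum and using (19), we find

$$
\|\mu^\perp(T)\|^2\le e^{-cDT}\epsilon^3+CD\epsilon^{5/2}+CD^2\epsilon^{-2}\le\epsilon^3 .
$$

The condition on $y$ follows from Lemma 1. ∎

### C. Solutions with prescribed itineraries

**Lemma 3.** *For every sequence $(\kappa_j)_{j\in\mathbb Z}$ of admissible integers, there is an entire solution whose states at successive return times $\tau_j$ lie in $\mathcal N_{\kappa_j}$. For a periodic sequence, the solution can be chosen periodic.*

*Proof.* The coordinates $\theta$ and $\chi=(y,(e^{-in\theta/2}m_n)_n)$ identify $\mathcal N$ with $[-\theta_0,\theta_0]\times\mathcal C$, where $\mathcal C$ is compact and convex. By Lemma 1, $\theta^\kappa>\theta_0$ on one face and $\theta^\kappa<-\theta_0$ on the other. We assume that the first face is $\theta=\theta_0$. Otherwise, reverse the sign of the correction to $\theta_j$ below.

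A continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously, with values in that convex set [21]. Thus the $\mathcal C$-component of the return map on $\mathcal N_\kappa$ extends to a map $P_\kappa:\mathcal N\to\mathcal C$.

For a sequence of period $q$, map $\mathcal N^q$ into itself by

$$
\xi_j=(\theta_j,\chi_j)\longmapsto\Big(\big[\theta_j-\big(\theta^{\kappa_j}(\xi_j)-\theta_{j+1}\big)\big],\;P_{\kappa_{j-1}}(\xi_{j-1})\Big),
$$

where $[\,\cdot\,]$ is the nearest-point projection onto $[-\theta_0,\theta_0]$. The Schauder-Tychonoff theorem gives a fixed point. The corrections point strictly inward on the faces, so at this point $|\theta_j|<\theta_0$ and $\theta^{\kappa_j}(\xi_j)=\theta_{j+1}$. Hence $\xi_j\in\mathcal N_{\kappa_j}$, and its true return is $\xi_{j+1}$.

General sequences follow from periodic approximation and compactness. ∎

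We call these solutions *pulse trains*, and write $T_j=\tau_{j+1}-\tau_j$.

*Proof of Theorem 2(a).* Fix a small $\epsilon$, and take the closure of the set of densities on all pulse trains. This is a compact invariant set. The expansion of $e^{i\phi}-a$ gives $z_2-z_1^2=s^2m_2+O(\epsilon^{3/2})$, whose modulus is at least $c\epsilon$.

Now use only the smallest and largest admissible integers, and put $\varrho_0=|a_0(0)-a_*|$. At every return, $|z_1-a_*|>3\varrho_0/4$. By (15), $|z_1-a_*|<\varrho_0/4$ at all times farther than a fixed constant from the returns. A cycle lasts a physical time $T_j/\nu_*+O(1)$, where $\nu_*$ is the reference rate at the saddle.

Suppose that two trains have a return at $t=0$ and that their order parameters stay within $\varrho_0/2$ of each other. Their returns then match up to bounded errors, so their symbols agree. The $2^q$ words of length $q$ therefore give uniformly separated orbits over a time $Cq/\epsilon$, and the entropy is at least $c\epsilon$. Periodic words give infinitely many distinct periodic orbits. None of these bounds depends on $D$. ∎

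## IV. Dimension of the global attractor

In this section, we assume (H3) as well and prove Theorem 2(b). The waiting times act as a control on the even harmonics. We show that many controls leave distinguishable shapes, and that the differences between these shapes cannot decay too quickly.

### A. Comparison of pulses

We need a linear estimate, proved in App. A. Here $dx$ is the differential of $x$ at $a_0(0)$.

**Lemma 4.** *There are $c,C,\eta_0>0$ with the following property. Let $v'=\hat J(a_0)v+\gamma$ on an interval $[\tau_-,\tau_+]\ni0$, with*

$$
|\gamma|\le\gamma_0+\eta_0|v|,\qquad|dx(v(0))|\le\eta_0|v(0)|,\qquad|v(\tau_\pm)|\le V .
$$

*Then*

$$
|v(\tau)|\le C\gamma_0+CV\big(e^{-c(\tau_+-\tau)}+e^{-c(\tau-\tau_-)}\big),\qquad
\Big|\int_{\tau_-}^{\tau_+}\psi\cdot\gamma\,d\tau\Big|\le CVe^{-c\min|\tau_\pm|}.
$$

A tilde will mark a second train, and $\Delta$ will denote a difference at equal values of $\tau$.

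**Lemma 5.** *(i) On every train, $\theta_j=O(\epsilon^{1/2})$ and $T_j=\pi\kappa_j+o(1)$.*

*(ii) Suppose that $|\tau_l-\tilde\tau_l|\le1/2$ for $|l-j|\le1$. Let $Y$ and $W$ be the suprema of $\|\Delta\mu\|$ and $|\Delta a|$ on $[\tau_{j-1},\tau_{j+1}]$. At every time for which $\tau_j$ is the nearest return,*

$$
|\Delta a(\tau)|\le C\big(1+\epsilon^{-1}e^{-c|\tau-\tau_j|}\big)\big(Y+e^{-c/\epsilon}W\big).\tag{20}
$$

*Proof.* Put the origin at $\tau_j$, and let $I(b)=[\tau_{j-1}+b/\epsilon,\ \tau_{j+1}-b/\epsilon]$.

(i) The function $v=a-a_0$ is uniformly $o(1)$ on $I(1/16)$. This follows from continuity for bounded $\tau$ and from (15) elsewhere. Its forcing satisfies $|\gamma|\le C\epsilon+C|v|^2$, so Lemma 4 gives $v=O(\epsilon)$ on $I(1/8)$. On that interval,

$$
\gamma=G(a_0)[m_2(0)e^{2i\tau}]+O(\epsilon^{3/2}).
$$

The integral estimate in Lemma 4 now gives $M(m_2(0))=O(\epsilon^{3/2})$. This proves the bound on $\theta_j$, and Eq. (16) gives the bound on $T_j$.

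(ii) Put $\vartheta=\tau_j-\tilde\tau_j$, and now let $v(\tau)=a(\tau)-\tilde a(\tau-\vartheta)$ on $I(1/4)$. Both terms are within $O(\epsilon)$ of $a_0$, and at $\tau=0$ both lie on $x=\delta$. Thus $|dx(v(0))|\le C\epsilon|v(0)|$.

Write the difference of the shapes as $m(\tau)-m(\tau-\vartheta)+\Delta m(\tau-\vartheta)$. We have $m_n'=inm_n+O(n^2D)$, and $F$ depends on $m_n$ through exponentially decaying coefficients. Therefore the forcing of $v$ is

$$
\gamma=G(a_0)\big[m_2(0)(1-e^{-2i\vartheta})e^{2i\tau}\big]+O\big(\epsilon^{3/2}|\vartheta|+Y+\epsilon|v|\big).
$$

Apply Lemma 4 with $\gamma_0=C(\epsilon|\vartheta|+Y)$ and $V=W+C|\vartheta|$. Inserting its pointwise estimate into its integral estimate yields

$$
\big|M\big(m_2(0)(1-e^{-2i\vartheta})\big)\big|\le C\big(\epsilon^{3/2}|\vartheta|+Y+e^{-c/\epsilon}W\big).
$$

The left side equals $2|m_2(0)M(i\zeta_*)\cos(\theta_j-\vartheta)\sin\vartheta|$, which is at least $c\epsilon|\vartheta|$. Thus $\epsilon|\vartheta|$, and also $|v|$ on $I(1/3)$, are bounded by $C(Y+e^{-c/\epsilon}W)$. Since $|\tilde a'|\le C(\epsilon+e^{-c|\tau|})$ there, undoing the shift gives (20). ∎

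### B. Slow equations for the even harmonics

Let $P_{>n}$ be the projection onto the harmonics above $n$, and let $(\hat Nm)_n=nm_n$.

**Lemma 6.** *For each fixed $n$, every train satisfies*

$$
|\mu_n|\le C_n\epsilon^{n/2},\qquad\|P_{>n}\mu\|\le C_n\epsilon^{(n+1)/2},\qquad\|\hat N^2\mu\|\le C\epsilon^{1/2}.\tag{21}
$$

*Proof.* Let $X_n=\sup_\tau|\mu_n|\le1$, with $X_0=1$ and $X_{-1}=0$. Since $\Pi=O(1)$ and $T_j\ge1/(2\epsilon)$, iterating (17) from the remote past gives

$$
X_n\le C_n\epsilon\sum_{|l|\le2}X_{n+l}+C_nD/\epsilon .
$$

Induction on $q$ yields $X_n\le C_{n,q}\epsilon^{\min(q,n/2)}$, with only finitely many indices involved for given $n$ and $q$. This proves the first bound.

By (8), for $n\geq2$,

$$
\|P_{>n}\mu\|'\le-cDn^2\|P_{>n}\mu\|+C_nD\big(|\mu_{n-1}|+|\mu_n|\big).
$$

Apply this with $n+2$ in place of $n$, and add the harmonics $n+1$ and $n+2$. This proves the second bound.

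In the slow time $\sigma=D\tau$, the $\mu_n$ are the moments of a probability density solving a uniformly parabolic linear equation. Its coefficients are uniformly bounded trigonometric polynomials of degree two. Parabolic smoothing over a unit of slow time gives $\|\hat N^4\mu\|\le C$. Interpolation with $\|\mu\|\le C\epsilon$ proves the third bound. ∎

Fix an integer $p\geq1$ and define

$$
b_q=\epsilon^{-q}\operatorname{Re}\big[\mu_{2q}\,(\bar\mu_2/|\mu_2|)^q\big],\qquad q=1,\dots,3p,
$$

with $b_0=1$. These quantities do not depend on the origin of $\tau$. By Lemma 6, $b$ stays in a compact set $U\subset\mathbb R^{3p}$ independent of $\epsilon$, $D$, and the train.

Under (H3) we have $\zeta_*=k/|k|$. With the origin at $\tau_j$, Eq. (18) and Lemma 5(i) give

$$
\Pi=\big(|k|+\beta T_j|\mu_2|\big)\frac{\mu_2}{|\mu_2|}+o(1).
$$

The factor in parentheses is real, so $\arg\mu_2$ changes by $o(1)DT_j$ in one cycle. By Lemma 6, the error inside the brackets of (17) is $O(\epsilon^{q-1/2})$ for $n=2q$. Consequently, Eq. (17) is an Euler step of length $DT_j$, with error $o(1)DT_j$, for the system

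$$
\frac{db_q}{d\sigma}=-4dq^2\,b_q+q(2q-1)\big(|k|u+\beta b_1\big)b_{q-1},\tag{22}
$$

with the control value $u=1/(\epsilon T_j)$. The next lemma is proved in App. B.

**Lemma 7.** *For all large $\sigma_1$, there is a finite set $\mathcal W$ of piecewise continuous controls $u:[0,\sigma_1+1]\to[0.6,0.9]$ such that*

$$
\#\mathcal W\ge c_p\,e^{4dp^3\sigma_1}
$$

*and the images of $U$ under the corresponding endpoint maps of Eq. (22) are pairwise disjoint.*

Each control defines a word of admissible integers. Start at $\sigma=0$, choose $\kappa$ with $|\pi\kappa-1/(\epsilon u(\sigma))|\le\pi$, increase $\sigma$ by $D\pi\kappa$, and repeat until $\sigma\ge\sigma_1+1$.

A train completes such a word in slow time at most $\sigma_1+2$. By Gronwall's inequality, its vector $b$ then lies within $o(1)$ of the corresponding image of $U$. Thus different controls give final vectors separated by a constant independent of $\epsilon$ and $D$, whatever the earlier histories were.

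Since $|\mu_2|\ge c\epsilon$, the vector $b$ is a Lipschitz function of the bounded quantities $\epsilon^{-q}\mu_{2q}$. At the ends of words belonging to different controls, we therefore have

$$
\max_{n\le6p}|\mu_n-\tilde\mu_n|\ge c_{p,\sigma_1}\epsilon^{3p}.\tag{23}
$$

### C. Persistence of differences

Put $\Lambda=d(6p+\frac12)^2$. This rate lies between the damping rates of the harmonics $6p$ and $6p+1$.

**Lemma 8.** *Fix a sufficiently large $p$ and any $c_1>0$. Suppose that two trains satisfy $\tau_0=\tilde\tau_0=0$ and, for some $J\ge0$,*

$$
|\tau_j-\tilde\tau_j|\le\tfrac12\quad(-J\le j\le0),\qquad\|\Delta\mu(\tau_{-J})\|\ge c_1\epsilon^{3p}.
$$

*Then, for $\epsilon$ and $D$ small independently of $J$,*

$$
|\Delta a(0)|+\sum_{n\le6p}|\Delta\mu_n(0)|\ge\tfrac12c_1\epsilon^{3p}e^{-\Lambda D|\tau_{-J}|}.\tag{24}
$$

*Proof.* Define

$$
Z=|\Delta a(0)|+\sup_{\tau_{-J}\le\tau\le0}e^{\Lambda D\tau}\|\Delta\mu(\tau)\|,\qquad Z_j=Ze^{-\Lambda D\tau_j},\qquad\varpi_j=2^{j}+2^{-J-j}.
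$$

Consecutive $Z_j$ have ratio $1+o(1)$, and $\sum_{j=-J}^0\varpi_j\le4$.

*Step 1: the fast variable.* Let $W_j$ be the supremum of $|\Delta a|$ over those times in $[\tau_{-J},0]$ for which $\tau_j$ is the nearest return. Put $w_j=W_j/Z_j$.

Gronwall's inequality, applied backward to the equation for $a$, gives $w_0\le C_\epsilon$. Also $w_{-J}\le C_\epsilon$, because $W_{-J}\le2$ and $Z_{-J}\ge c_1\epsilon^{3p}$. At the interior indices, (20) implies

$$
w_j\le C/\epsilon+\epsilon^2\max_{|l-j|\le1}w_l .
$$

Considering the maximum of $w_j/(2C/\epsilon+C_\epsilon\varpi_j)$, we find $w_j\le2C/\epsilon+C_\epsilon\varpi_j$. Insert this in (20) and integrate. We obtain

$$
\int_{\tau_j}^{\tau_{j+1}}\big(|\Delta a|+\|\Delta\mu\|\big)d\tau\le T_jZ_j\,(C+C_\epsilon\varpi_j),\tag{25}
$$

where $C$ is independent of $p$.

*Step 2: finitely many harmonics.* Subtracting the two copies of Eq. (9) gives

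$$
\Delta\mu_n'=D\sum_le^{il\tau}\big(L_{n,l}\,\Delta\mu_{n+l}+\Delta L_{n,l}\,\tilde\mu_{n+l}\big),\qquad
|\Delta L_{n,l}|\le Cn^2\big(|\Delta a|+\|\Delta\mu\|\big).
$$

In particular, $\Delta\mu_n$ changes by at most $C_{n,\epsilon}DZ_j$ within cycle $j$. Freeze it in the first term and use (19), and estimate the second term by (25). The only factor $\tilde\mu_{n+l}$ that is not $O_n(\epsilon)$ is $\tilde\mu_0$, which occurs only for $n=2$. Hence

$$
\begin{gathered}
\Delta\mu_n(\tau_{j+1})=e^{-dn^2DT_j}\Delta\mu_n(\tau_j)+DT_jZ_j\,e_{n,j},\\
|e_{n,j}|\le C\,\mathbf 1_{n=2}+C_n\epsilon+C_{n,\epsilon}(D+\varpi_j).
\end{gathered}
$$

For $n\le6p$, sum this recurrence backward from $j=0$. Since $dn^2<\Lambda$,

$$
\sup e^{\Lambda D\tau}|\Delta\mu_n|\le|\Delta\mu_n(0)|+\Big(\frac{C\,\mathbf 1_{n=2}}{\Lambda-4d}+o(1)\Big)Z .\tag{26}
$$

Here the terms containing $\varpi_j$ contribute only $C_{n,\epsilon}DZ$.

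For each fixed $n>6p$, sum forward from $j=-J$. By Lemma 6 and the hypothesis,

$$
\|P_{>6p}\Delta\mu(\tau_{-J})\|\le C_p\epsilon^{3p+1/2}=o(1)Z_{-J}.
$$

Since $dn^2>\Lambda$, we obtain $\sup e^{\Lambda D\tau}|\Delta\mu_n|=o(1)Z$.

*Step 3: the remaining harmonics.* Fix $n_1\ge6p+2$ so large that (8) gives damping at least $\Lambda+1$ above $n_1$ in slow time. Using the third bound of Lemma 6,

$$
\begin{aligned}
\|P_{>n_1}\Delta\mu\|'\le{}&-(\Lambda+1)D\|P_{>n_1}\Delta\mu\|+C_{n_1}D\big(|\Delta\mu_{n_1-1}|+|\Delta\mu_{n_1}|\big)\\
&+CD\epsilon^{1/2}\big(|\Delta a|+\|\Delta\mu\|\big).
\end{aligned}
$$

Integrating forward, with Step 2 and (25), gives $\sup e^{\Lambda D\tau}\|P_{>n_1}\Delta\mu\|=o(1)Z$.

Adding these estimates, we conclude that

$$
Z\le|\Delta a(0)|+\sum_{n\le6p}|\Delta\mu_n(0)|+\Big(\frac C{\Lambda-4d}+o(1)\Big)Z .
$$

The constant $C$ is independent of $p$, so the last coefficient is at most $1/2$ for large $p$. Since $Z\ge c_1\epsilon^{3p}e^{-\Lambda D|\tau_{-J}|}$, the lemma follows. ∎

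### D. Proof of Theorem 2(b)

Choose $p$ and then $\sigma_1$ large, and afterwards $\epsilon$ and $D$ small. For each sequence in $\mathcal W^{\mathbb N}$, choose a train with $\tau_0=0$ whose past consists of the corresponding words, the first word being the most recent.

Suppose that two sequences agree in their first $q$ entries and differ in the next. Let $J_0$ be the total length of the $q$ common words. Fix $c_2>0$ small compared with $c_-$. Let $J$ be the first index in $\{0,\dots,J_0\}$ with $\|\Delta\mu(\tau_{-J})\|\ge c_2\epsilon$, and put $J=J_0$ if there is none.

We check the hypotheses of Lemma 8. Suppose that $j>-J$ and $|\tau_j-\tilde\tau_j|\le1/2$. The arguments of $\mu_2$ and $\tilde\mu_2$ then differ by at most $1/4$ at these times. By Lemma 5(i), both $\mu_2e^{2i\tau_j}$ and $\tilde\mu_2e^{2i\tilde\tau_j}$ have direction $\zeta_*+o(1)$. Thus in fact $|\tau_j-\tilde\tau_j|\le1/4$. The preceding symbols agree, so $|\tau_{j-1}-\tilde\tau_{j-1}|\le1/4+o(1)$. Backward induction gives the first hypothesis.

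The second hypothesis holds either by the definition of $J$ or, if $J=J_0$, by (23). In the latter case, moving from $\tilde\tau_{-J}$ to $\tau_{-J}$ changes the relevant harmonics by only $O_p(D)$. The constant $c_1$ depends on $p$ and $\sigma_1$, but not on $\epsilon$ or $D$.

The moments $m_1,\dots,m_{6p}$ are Lipschitz functions of $(a,f)$ for $a$ near the loop. Lemma 8 therefore gives

$$
|\Delta a(0)|+\|\Delta f(0)\|_{L^2}\ge c_\epsilon\,e^{-\Lambda(\sigma_1+2)q}.
$$

Give $\mathcal W^{\mathbb N}$ the metric $e^{-\Lambda(\sigma_1+2)q}$. We have shown that this space is a Lipschitz image of a subset of $\{|a|\le1\}\times\mathcal A$. Its Hausdorff dimension is $\log\#\mathcal W/(\Lambda(\sigma_1+2))$, and a product with a disk raises Hausdorff dimension by at most two. By Lemma 7,

$$
\dim_H\mathcal A+2\ge\frac{4dp^3\sigma_1+\log c_p}{d(6p+\frac12)^2(\sigma_1+2)}\ge\frac p{11}
$$

for large $\sigma_1$. Since $p$ can be arbitrarily large, the theorem follows. ∎

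## V. Application to globally coupled active rotators

In this section, we verify (H1)–(H3) for Eq. (3) at $\alpha=\pi/2$, outside an exceptional set of parameters. Theorem 1 then follows from Theorem 2.

### A. Homoclinic loop

Write $a=X+iY$. The Ott-Antonsen equation and the rotation rate are

$$
\dot a=i\Big(\omega+\frac{Ks}2\Big)a+\frac r2(1-a^2),\qquad\nu=\omega-rY+Ks .\tag{27}
$$

Thus $\dot s=-rXs$ and $\dot Y=X(\omega-rY+Ks/2)$. It follows that

$$
H=\frac{\omega-rY}s-\frac K2\log s
$$

is conserved. The reflection $a\mapsto-\bar a$ reverses time.

At $a=iy$, we have $\dot X=-E(y)/2$ and $dH(iy)/dy=E(y)/s^2$, where

$$
E(y)=2\omega y+Ky(1-y^2)-r(1+y^2).
$$

This cubic is negative at $-1$, $0$, and $1$, and has a root below $-1$. By (4), its other roots are simple and satisfy $0<y_-<y_+<1$. At $a_*=iy_+$, the squared eigenvalues of the linearization equal $-rsE'(y_+)/(4y_+)>0$. Hence $a_*$ is a saddle, and

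$$
\nu_*=\frac{s_*(r+Ky_+)}{2y_+}>0,\qquad s_*=1-y_+^2.
$$

On the circle $|a|=y_+$, we have $H>H(a_*)$ except at $a_*$. Inside it, the level $H=H(a_*)$ meets the imaginary axis at exactly one point $iy_0$, with $-y_+<y_0<y_-$.

The orbit $a_0$ with $a_0(0)=iy_0$ stays inside this circle. It cannot return to the axis, since a return would require a crossing in the opposite direction. Thus $s$ is monotone on each half-orbit, and both limit sets lie in $X=0$. They must equal $\{a_*\}$, so the orbit is homoclinic.

On this orbit $s\ge s_*$, and

$$
\nu/s=H(a_*)+\tfrac K2\log s+K\ge\nu_*/s_*>0 .
$$

This proves (H1).

### B. Damping of the second harmonic

In this subsection, $y=y_+$ and $s=s_*$. Put $a=i(y+\xi_1+i\xi_2)$ and $m_2=-e^{2i\tau}$, and retain the terms linear in $\xi_1$, $\xi_2$, and $m_2$. By Eq. (6), the variation of $h$ is $K(\xi_1+i\xi_2-sye^{2i\tau})$. With

$$
P=\frac{K(1+y^2)}{2\nu_*},\qquad Q=\frac{Ks}{2\nu_*}=\frac{Ky}{r+Ky}\in(0,1),
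$$

the linear response equations are

$$
\xi_1'=-(1-Q)\xi_2-Qsy\sin2\tau,\qquad\xi_2'=(1-P)\xi_1+Psy\cos2\tau .
$$

The saddle property gives $P>1$. The periodic solution is $\xi_1=sy\gamma_1\cos2\tau$, $\xi_2=sy\gamma_2\sin2\tau$, where

$$
\gamma_1=\frac{P(1-Q)+2Q}{4+(1-Q)(P-1)}>0,\qquad\gamma_2=\frac{P(2-Q)+Q}{4+(1-Q)(P-1)}>0 .
$$

The relative variation of $S=a^2/(s^2\nu)$ is

$$
\frac{2(\xi_1+i\xi_2)}y+\frac{6y\xi_1}s+\frac{Ky}{\nu_*}(\xi_1-sy\cos2\tau).
$$

Taking the coefficient of $e^{2i\tau}$, we obtain from Eq. (11)

$$
\beta=-\frac{2y^2}{s^2\nu_*}\Big[s(\gamma_1+\gamma_2)+3y^2\gamma_1+y^2Q(\gamma_1-1)\Big].\tag{28}
$$

The bracket exceeds $-1$, while $d\ge1/(s^2\nu_*)$. Hence $\beta$ is real and $\beta<4d$ throughout $\mathcal R$.

### C. Splitting and pumping

Take $\psi=\nabla H(a_0)$. A variation $h_1$ of $h$ adds $(h_1-\bar h_1a^2)/2$ to $\dot a$. The derivative of $H$ along this field is

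$$
\frac1s\operatorname{Im}\Big\{\bar h_1\Big[\frac r2(1+a^2)+i\Big(\omega-rY+\frac{Ks}2\Big)a\Big]\Big\}=\operatorname{Im}(\bar h_1\dot A),
$$

where $\dot A$ is evaluated along Eq. (27). The variation of $\nu$ only rescales the unperturbed field and does not contribute. By Eq. (6), $h_1=iKs\bar am_2$. Therefore

$$
M(\zeta)=-K\operatorname{Re}(\bar\zeta\,k_1),\qquad k_1=\int_{\mathbb R}s\,a_0\,A'\,e^{-2i\tau}d\tau .\tag{29}
$$

The symmetry $a_0(-\tau)=-\overline{a_0(\tau)}$ shows that $k$ is real and $k_1$ is purely imaginary. Thus (H3) holds, and (H2) holds whenever $kk_1\ne0$.

The numbers $y_+$ and $y_0$ are simple roots of analytic equations. By the analytic stable manifold theorem, $a_0(\tau)-a_*$ depends analytically on the parameters, with locally uniform exponential decay even for slightly complex parameter values. Hence $ikk_1$ is a real-analytic function on the connected set $\mathcal R$.

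Appendix C shows that this function is not identically zero. Its zero set is therefore relatively closed and has measure zero. This completes the proof of Theorem 1. ∎

## VI. Concluding remarks

For generic parameters in $\mathcal R$ and lags near $\pi/2$, a single group of identical excitable rotators has chaotic collective solutions under arbitrarily weak Gaussian noise. The dimension of its attractor grows without bound as $(\alpha,D)\to(\pi/2,0^+)$. The infinite-dimensional setting adopted in Ref. [4] thus cannot in general be replaced by an exact global reduction of fixed dimension, even when the drift and the coupling contain only first harmonics.

These solutions are invisible to the Ott-Antonsen equation. For general $\alpha$, the vector field of that equation divided by $s^2$ has divergence $K\cos\alpha/s^2$. When $\cos\alpha\ne0$, it therefore has no periodic orbit in the open disk, whereas Theorem 1(a) gives infinitely many rhythms for lags near $\pi/2$. These rhythms also violate the scaling $z_2-z_1^2=O(D)$ on which the weak-noise cumulant expansion rests [12].

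Our results concern invariant sets inside the global attractor of the continuum equation. They do not show that typical initial densities behave chaotically. We have not estimated the width of the interval of lags or the rate at which the dimension grows. Finally, the mechanism does not apply to the zero-lag model simulated in Ref. [4], whose Ott-Antonsen equation has no interior homoclinic loop. We leave open whether that model is planar for all parameters.

## Appendix A: Linear estimate along the loop

Here we prove Lemma 4. The matrix $\hat J(a_0(\tau))$ converges exponentially to a hyperbolic matrix as $\tau\to\pm\infty$. The homogeneous equation therefore has exponential dichotomies on both half-lines [22], with some rate $2c$.

At $\tau=0$, the vector $a_0'(0)$ spans both the stable space for $\tau\ge0$ and the unstable space for $\tau\le0$. We may take $\ker dx$ as the complementary space for both dichotomies. Variation of constants on each half-line gives

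$$
|v(\tau)|\le Ce^{-2c|\tau|}|dx(v(0))|+CV\sum_\pm e^{-2c|\tau-\tau_\pm|}+C\int_{\tau_-}^{\tau_+}e^{-2c|\tau-\tau'|}|\gamma(\tau')|\,d\tau' .
$$

The weight $\gamma_0+V\sum_\pm e^{-c|\tau-\tau_\pm|}$ changes by a factor of at most $e^{c|\tau-\tau'|}$ between $\tau$ and $\tau'$. Divide by this weight and take the supremum. For small $\eta_0$, the terms containing $v$ on the right can be absorbed, which proves the pointwise estimate.

The integral estimate follows from $(\psi\cdot v)'=\psi\cdot\gamma$ and the exponential decay of $\psi$. ∎

## Appendix B: Controls with disjoint images

Here we prove Lemma 7. For the constant control $u=3/4$, the triangular system (22) has a globally attracting equilibrium $b^*$. Indeed, $4d-\beta>0$, and the other diagonal rates $4dq^2$ are positive. At this equilibrium, $|k|u+\beta b_1^*=4db_1^*>0$, so all $b_q^*$ are positive.

### 1. Controllability

Linearize at $b^*$. Let $\xi_q$ be the relative variation of $b_q$, and let $\upsilon$ be that of $|k|u+\beta b_1$. State feedback does not affect controllability, so we may regard $\upsilon$ as the input. After rescaling time by $4d$,

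$$
\dot\xi_q=q^2(-\xi_q+\xi_{q-1}+\upsilon),\qquad\xi_0=0 .
$$

The transfer functions satisfy $R_q(\lambda)=q^2(1+R_{q-1}(\lambda))/(\lambda+q^2)$, with $R_0=0$. Moreover,

$$
\begin{aligned}
1+R_{q-1}(-q^2)&=\sum_{j=1}^q\ \prod_{l=j}^{q-1}\frac{l^2}{l^2-q^2}\\
&=\frac{(q-1)!}{(2q-1)!}\sum_{j=1}^q(-1)^{q-j}\binom{q-1}{j-1}\,j(j+1)\cdots(j+q-1)=\frac{(q!)^2}{(2q-1)!}.
\end{aligned}
$$

The last sum is the forward difference of order $q-1$ of the rising factorial at $j=1$, which equals $q\cdot q!$.

Thus $R_q$ has a pole at $-q^2$ that no earlier transfer function has. The transfer functions are linearly independent, so the linearized system is controllable.

We can consequently choose continuous functions $u_1,\dots,u_{3p}$ on $[0,1]$ with the following property. The time-one map $\Phi_\gamma$ of Eq. (22), with control $3/4+\sum\gamma_qu_q$, has invertible derivative with respect to $\gamma$ at $(\gamma,b)=(0,b^*)$. For $\gamma,\gamma'$ in a small ball and $b$ near $b^*$,

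$$
|\Phi_\gamma(b)-\Phi_{\gamma'}(b)|\ge c_p|\gamma-\gamma'|.\tag{B1}
$$

These maps are uniformly Lipschitz in $b$, and the controls take values in $[0.6,0.9]$.

### 2. Packing

Let $U_1$ be the image of $U$ after time $\sigma_1$ under the control $u=3/4$. For large $\sigma_1$, it lies near $b^*$. Put $\rho=e^{-4dp^2\sigma_1}$.

Consider two solutions from $U$ whose first $p$ coordinates initially differ by at most $\rho$. Induction through the triangular system shows that these differences remain $O_p(\rho)$. The later coordinates have damping greater than $4dp^2$, so their differences are $O_p(\rho+e^{-4dp^2\sigma})$. Hence $U_1$ is covered by $C_p\rho^{-p}$ balls of radius $C_p\rho$.

Fix $\gamma'$ and a pair of these balls. By (B1), the values of $\gamma$ for which the $\Phi_\gamma$-image of the first ball meets the $\Phi_{\gamma'}$-image of the second form a set of diameter $O_p(\rho)$. Summing over pairs, the set

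$$
\{\gamma:\Phi_\gamma(U_1)\cap\Phi_{\gamma'}(U_1)\ne\emptyset\}
$$

has volume at most $C_p\rho^{-2p}\rho^{3p}=C_p\rho^p$.

We can therefore choose successively at least $c_p\rho^{-p}$ parameters with pairwise disjoint images. Preceding their controls by the constant control on $[0,\sigma_1]$ gives $\mathcal W$. ∎

## Appendix C: Strong-coupling limit

Here we show that $kk_1\ne0$ somewhere in $\mathcal R$. Use the coordinates $\varphi=\arg a$ and $\varrho=Ks/2$. Equation (27) becomes

$$
\dot\varphi=\omega+\varrho-r\frac{1+|a|^2}{2|a|}\sin\varphi,\qquad\dot\varrho=-r|a|\varrho\cos\varphi,\qquad|a|^2=1-\frac{2\varrho}K .
$$

This system and $\nu$ depend smoothly on $1/K$ down to zero. The limit system has a hyperbolic saddle at $\varphi=\pi/2$, $\varrho=\varrho_*=r-\omega$, and the first integral $(\omega-r\sin\varphi)/\varrho-\log\varrho$.

Put $\ell=\log(\varrho/\varrho_*)$ and $R=r/(r-\omega)$. On the limiting separatrix with $\ell>0$,

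$$
\dot\varphi=\varrho\ell,\qquad\nu=\dot\varphi+\varrho,\qquad1+e^\ell(\ell-1)=R(1-\sin\varphi).\tag{C1}
$$

The angle runs from $\pi/2$ to $5\pi/2$ and crosses the symmetry line $\varphi=3\pi/2$ transversally. By smooth dependence of the invariant manifolds, the loops of Sec. V converge to this one as $K\to\infty$, with uniform exponential tails.

Define $\chi=\tau-\varphi+3\pi/2$. In the limit, $\dot\chi=\varrho$, $d\varphi/d\chi=\ell$, and $a^2e^{-2i\tau}=-e^{-2i\chi}$. The function $\ell(\chi)$ is even. Since $sa\,dA=a^2(da/a-ds/s)$, integration by parts gives

$$
k_1\to-\int_{\mathbb R}\Big(i\ell-\frac{d\ell}{d\chi}\Big)e^{-2i\chi}d\chi=i\int_{\mathbb R}\ell\cos2\chi\,d\chi .\tag{C2}
$$

For $k$, the limit of $s_*^2Se^{-2i\tau}d\tau$ is $-\varrho_*^{-1}e^{-3\ell-2i\chi}d\chi$, and that of $s_*^2S_*$ is $-\varrho_*^{-1}$. Integrate over symmetric intervals, using $\sin2\tau-\sin2\chi\to0$ as $\tau\to\infty$. This gives

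$$
s_*^2k\to-\frac2{\varrho_*}\int_{\mathbb R}(1-e^{-3\ell})\cos2\chi\,d\chi .\tag{C3}
$$

We claim that both cosine integrals are positive for large $R$. For $\chi\ge0$, put $\vartheta=5\pi/2-\varphi$. Then $\vartheta(0)=\pi$ and $d\vartheta/d\chi=-\ell$. For large $R$, Eq. (C1) gives $\ell\le\log2R$ and

$$
\frac{2R\vartheta^2}{\pi^2}\le R(1-\cos\vartheta)\le\frac{\ell^2e^\ell}2 .
$$

If $\ell<\frac14\vartheta\log R$, this would imply $64R\le\pi^2R^{\pi/4}\log^2R$, which is false for large $R$. Therefore $\ell\ge\frac14\vartheta\log R$, and $\vartheta(\pi/6)\le\pi R^{-\pi/24}$.

Both $\ell$ and $1-e^{-3\ell}$ lie between $\ell/(1+\ell)$ and $3\ell$, and $\cos2\chi\ge1/2$ on $[0,\pi/6]$. Each of the two integrals over $\chi\ge0$ is thus at least

$$
\frac{\pi-\vartheta(\pi/6)}{2(1+\log2R)}-3\vartheta(\pi/6),
$$

which is positive for large $R$. Fixing such an $R$ and then taking $K$ large gives $kk_1\ne0$. ∎
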